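# Order-Optimal Compression of Gaussian Antithetics for Smooth Integrands in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian antithetic sampler learns the joint covariance of $m$ standard normal vectors in $\mathbb R^d$, which takes about $m^2d^2$ parameters. We ask how far this can be reduced while matching the best covariance on every integrand with a square-integrable gradient, up to an additive error of $\varepsilon$ times the gradient norm. For even $m$, $d\ge 2m$ and small $\varepsilon$, low-rank covariances and micro-batches save only a constant factor. We show that giving each sample its own radius for the shared latent vector removes this obstacle: the estimator stays unbiased, and $O_\varepsilon(md^2)$ parameters suffice when $m\le d$. We also prove that, when $d$ is sufficiently large in terms of $m\ge2$, every family of antithetic samplers that meets the requirement with $\varepsilon\le1/3$ needs $\Omega(md^2)$ bits, whether or not it is Gaussian. In that regime the optimal description length is $\Theta_\varepsilon(md^2)$ bits.

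## 1. Introduction

Antithetic sampling lowers the variance of a Monte Carlo average by making the errors of different samples cancel (Hammersley & Morton, 1956). The dependence that achieves this varies with the integrand, so Ren, Zhao & Ermon (2019) proposed to learn it. Their sampler draws $m$ jointly Gaussian vectors in $\mathbb R^d$ with standard marginals and trains the $md\times md$ covariance matrix.

The size of this matrix is the main obstacle to using the method. Ren et al. shrink it with micro-batches and low-rank factors, and they leave further reduction of the parameter count as future work. Two questions follow. How much variance reduction do these restrictions lose? How small can any family of samplers be if it is to perform nearly as well as the full one?

In this paper we answer both questions in high dimensions. We consider integrands with a square-integrable gradient, and allow an additive loss in standard deviation of a small constant $\varepsilon$ times the gradient norm.

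We first show that, for even $m$ and $d\ge2m$, low-rank factors and micro-batches still require $\Omega(m^2d^2)$ parameters (Theorem 1). A low-rank Gaussian factor forces the lengths of the samples to be positively correlated, and this can outweigh the intended cancellation.

We then change the sampler so that the samples share only the direction of the latent vector. For $m\le d$, a rank depending only on $\varepsilon$ now suffices, which gives $O_\varepsilon(md^2)$ parameters (Theorem 2).

Finally, we prove that this order cannot be improved. Take any collection of $\exp(c\,md^2)$ couplings of $m\ge2$ Gaussian vectors, where $c>0$ is a small absolute constant and $d$ is large enough in terms of $m$. There is a polynomial of degree six on which a Gaussian antithetic removes 99% of the variance, while no member of the collection removes more than 1% (Theorem 3). A coding argument matches this bound without logarithmic factors (Theorem 4).

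These results concern what a family can represent. We do not prove that training finds its best member.

## 2. Background

As in Ren et al. (2019), we absorb the reparameterization into the integrand and estimate $\mathbb Ef(x)$ for $x\sim\gamma_d=\mathcal N(0,I_d)$. The function $f$ may be vector-valued. We write

$$\|f\|^2=\mathbb E|f(x)|^2,\qquad \operatorname{Var}f=\|f-\mathbb Ef\|^2,\qquad \|\nabla f\|^2=\sum_l\|\partial_lf\|^2 .$$

Derivatives are weak derivatives. We call $f$ *smooth* if $\|f\|$ and $\|\nabla f\|$ are finite, which includes all Lipschitz functions. The Gaussian Poincaré inequality gives $\operatorname{Var}f\le\|\nabla f\|^2$.

An *antithetic sampler of order $m$* is any law $q$ of $(x_1,\dots,x_m)$ whose marginals all equal $\gamma_d$. Its normalized variance is

$$\sigma_q(f)^2=\frac1m\,\mathbb E_q\Big|\sum_{i=1}^m\big(f(x_i)-\mathbb Ef\big)\Big|^2 .$$

Independent sampling gives $\operatorname{Var}f$. For every $q$, the map $\sigma_q$ is a seminorm and

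$$\sigma_q(f)\le\sqrt m\,\|f\|. \tag{1}$$

### 2.1. Structured and Learned Couplings

Del Baño Rollin & Lázaro-Camí (2009) optimize a pair $(x,Ax)$ over orthogonal matrices $A$, and Bras & Pagès (2023) learn the correlation between two diffusions. For larger batches it is common to use one scalar correlation for each pair of samples (Craiu & Meng, 2005; Dimitriev & Zhou, 2021). Farell (2026) analyzes such couplings through Hermite expansions. Jia, Shen & Wang (2026) apply them on selected subspaces because the full covariance is too large. We know of no earlier guarantee that a compressed family matches the full Gaussian family on all smooth integrands, and no earlier lower bound on the size of such a family.

Our construction builds on two known ideas. Coupled directions with independent radii are used in orthogonal random features (Yu et al., 2016). Ghazi, Kamath & Raghavendra (2018) apply a random Gaussian matrix to a normalized latent vector to preserve the correlations of low-degree multilinear polynomials. Once their matrix is fixed, the resulting inputs are no longer Gaussian, whereas we need exact marginals and arbitrary smooth integrands.

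The closest precedent for our lower bound is Pisier (2014), who constructs $\exp(c\,md^2)$ well-separated $m$-tuples of unitary matrices. We need a different kind of separation, between a tuple and a collection of arbitrary couplings.

### 2.2. Gaussian Antithetics

A *Gaussian antithetic* is a law $\mathcal N(0,\Sigma)$ on $(\mathbb R^d)^m$ with diagonal blocks $\Sigma_{ii}=I_d$. Our benchmark is

$$\sigma_m^*(f)=\inf_\Sigma\sigma_\Sigma(f).$$

We allow singular $\Sigma$. By (5) in the Appendix, this does not change the infimum.

**Definition 1.** A family $\mathcal Q$ of antithetic samplers of order $m$ is *$\varepsilon$-competitive* if, for every smooth $f$,

$$\inf_{q\in\mathcal Q}\sigma_q(f)\le\sigma_m^*(f)+\varepsilon\|\nabla f\|.$$

### 2.3. Limits of Low-Rank Gaussian Antithetics

Let $B_i\in\mathbb R^{d\times n}$ satisfy $\|B_i\|_{\rm op}\le1$. A *Gaussian factor antithetic* draws

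$$x_i=B_iz+(I_d-B_iB_i^\top)^{1/2}\xi_i, \tag{2}$$

where $z\sim\gamma_n$ and the $\xi_i\sim\gamma_d$ are independent. When $n=rd$ we say that it has *rank* $r$. The low-rank parameterization of Ren et al. (2019, Section 5.1) applies (2) independently to micro-batches of size $k\ge r$, using $krd^2$ parameters.

**Theorem 1.** *Let $m$ be even, $d\ge2m$ and $0<\lambda\le1$. There is a real polynomial $f$ of degree four with $\|\nabla f\|\le4$ and $\sigma_m^*(f)^2\le2\lambda$ that has the following property. If a sampler $q$ of order $m$ consists of independent micro-batches of any sizes, each a Gaussian factor antithetic of rank $r$, then*

$$\sigma_q(f)^2\ge1-\frac r{\lambda m}.$$

*Proof.* See Appendix A. □

Take $\lambda=1/32$. A $1/8$-competitive family must then have $1-32r/m\le(3/4)^2$, so $r\ge m/100$. Hence $krd^2=\Omega(m^2d^2)$.

Ren et al. also suggest correlating coordinates only within the cells of a fixed partition. This too can lose all the variance reduction. If coordinates 1 and 2 lie in different cells, all covariances between samples of $x(1)^2-x(2)^2$ are nonnegative. A pair that swaps these two coordinates has variance zero.

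## 3. Spherical Factor Antithetics

The obstacle is already visible in the squared lengths of the samples. Put $P_i=B_i^\top B_i$. Under (2), for $i\ne j$,

$$\operatorname{Cov}(|x_i|^2,|x_j|^2)=2\operatorname{tr}(P_iP_j)\ge0.$$

When many samples use a small latent space, these terms accumulate. We therefore stop sharing the length of $z$.

**Definition 2.** Let $n\ge d$, and let $B_1,\dots,B_m\in\mathbb R^{d\times n}$ satisfy $\|B_i\|_{\rm op}\le1$. The *spherical factor antithetic* $q_B$ draws

$$x_i=R_iB_i\omega+(I_d-B_iB_i^\top)^{1/2}\xi_i. \tag{3}$$

Here $\omega$ is uniform on the unit sphere of $\mathbb R^n$, $R_i\sim\chi_n$ and $\xi_i\sim\gamma_d$, all independently.

Under (3), the covariance above becomes

$$\frac{2n}{n+2}\Big(\operatorname{tr}(P_iP_j)-\frac{\operatorname{tr}P_i\operatorname{tr}P_j}{n}\Big).$$

The subtracted term is exactly the average overlap of two factors in random relative position.

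**Proposition 1.** *Spherical factor antithetics have the following properties.*

1. *Each $x_i$ has law $\gamma_d$, so the sample mean is unbiased.*
2. *The choice $B=0$ gives independent sampling.*
3. *After $O(mnd^2)$ arithmetic operations of preprocessing, a batch costs $O(mnd)$.*

*Proof.* Each $R_i\omega$ has law $\gamma_n$, which gives the first claim. The second is immediate. For the third, precompute the $m$ matrix square roots. □

### 3.1. Parameterizing Spherical Factor Antithetics

For unconstrained $\theta_i\in\mathbb R^{d\times n}$, set

$$x_i=(I_d+\theta_i\theta_i^\top)^{-1/2}(R_i\theta_i\omega+\xi_i).$$

This is (3) with $B_i=(I_d+\theta_i\theta_i^\top)^{-1/2}\theta_i$. Every $B_i$ of norm less than one arises in this way, from $\theta_i=(I_d-B_iB_i^\top)^{-1/2}B_i$. The samples are differentiable in $\theta$, so reparameterization gradients remain available.

### 3.2. Matching the Full Covariance

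**Theorem 2.** *Let $0<t\le1/10$ and*

$$n\ge16\,t^{-2}\big(d+\sqrt{md}+\log(1/t)\big). \tag{4}$$

*For every smooth $f$ there are $B_1,\dots,B_m\in\mathbb R^{d\times n}$, each of norm less than one, such that*

$$\sigma_{q_B}(f)\le\sigma_m^*(f)+6\sqrt t\,\|\nabla f\|.$$

*Proof.* See Appendix B. □

Thus rank $O_\varepsilon(1+\sqrt{m/d})$ is $\varepsilon$-competitive. For $m\le d$, both the parameter count and the cost of a batch are $O_\varepsilon(md^2)$.

The proof takes $n$ independent draws from a good Gaussian antithetic and uses them, rescaled, as the columns of $B$. The normalized variance sums about $m^2$ covariances with weight $1/m$, so approximating each covariance to constant accuracy would not suffice. We instead derive an exact formula for the average of the whole sum over the random columns (Lemma 1).

## 4. A Lower Bound for Every Antithetic Family

A different architecture, such as a neural network that generates the coupling, might be more economical still. Any architecture whose learned state occupies $b$ bits can represent at most $2^b$ samplers. We therefore prove a lower bound for arbitrary finite families, and we allow their batches to be larger than those of the benchmark.

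**Theorem 3.** *For every $\delta\in(0,1)$ there is $c(\delta)>0$ such that the following holds for all $m\ge2$, $M\ge1$ and $d\ge d_0(\delta,m,M)$. Let $\mathcal Q$ contain at most $\exp(c(\delta)\,md^2)$ antithetic samplers on $\mathbb R^d$, each of order at most $M$. Then there is a real polynomial $f$ of degree six with $\operatorname{Var}f=1$ such that*

$$\sigma_m^*(f)^2\le\delta\qquad\text{and}\qquad\sigma_q(f)^2\ge1-\delta\quad\text{for every }q\in\mathcal Q.$$

*The first bound is achieved by a sampler $x_i=O_i^\top z$, with $z\sim\gamma_d$ and fixed rotations $O_1,\dots,O_m$.*

*Proof.* See Appendix C. □

The constant $c(\delta)$ does not depend on $m$ or $M$. The integrand has two parts. Its sixth-degree part nearly cancels when summed over $m$ hidden rotations. Its small fourth-degree part penalizes any sampler that tries to accumulate many weak correlations. A useful sampler must therefore have strong correlations involving a constant fraction of the hidden rotations, and describing these takes $\Omega(md^2)$ bits.

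## 5. The Optimal Description Length

Theorem 2 counts real parameters, while Theorem 3 counts bits. To compare them, let $\mathsf b_\varepsilon(m,d)$ be the least value of $\log_2|\mathcal Q|$ over $\varepsilon$-competitive families.

**Theorem 4.** *Let $0<\varepsilon\le1/3$. For all $m$ and $d$,*

$$\mathsf b_\varepsilon(m,d)\le C_\varepsilon\big(md^2+(md)^{3/2}\big).$$

*There is an absolute constant $c>0$ such that, for $m\ge2$ and $d\ge d_0(m)$,*

$$c\,md^2\le\mathsf b_\varepsilon(m,d)\le2C_\varepsilon\,md^2 .$$

*Proof.* See Appendix D. □

## 6. Conclusion

In sufficiently high dimensions, matching the best Gaussian antithetic on smooth integrands to a fixed small tolerance takes $\Theta(md^2)$ bits. Spherical factors attain this order, while Gaussian factors need $\Omega(m^2d^2)$ parameters even with micro-batches.

The results have three limitations. The rank in Theorem 2 grows roughly as $\varepsilon^{-4}$ with a large constant, and we have not tested the sampler empirically. The threshold $d_0$ in the lower bound is not explicit. We also do not know whether the term $(md)^{3/2}$ can be removed when $m$ exceeds $d$.

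---

# Appendix

Let $\mathcal H_\ell$ be the span of the Hermite polynomials $\mathrm{He}_\alpha$ with $|\alpha|=\ell$, and let $f_\ell$ be the projection of $f$ onto $\mathcal H_\ell$. We use three standard facts (see Janson, 1997).

**(H1)** $\|\nabla f\|^2=\sum_\ell\ell\|f_\ell\|^2$. For polynomials, $x\cdot\nabla f=\Delta f+\sum_\ell\ell f_\ell$.

**(H2)** $\Delta f_\ell\in\mathcal H_{\ell-2}$ and $\|\Delta f_\ell\|\le\ell\sqrt d\,\|f_\ell\|$. The bound follows from Cauchy–Schwarz and two applications of (H1).

**(H3)** Suppose $x$ and $z$ are jointly Gaussian standard vectors with cross-covariance $B$. Then $\mathbb E[f_\ell(x)\mid z]$ lies in the $\ell$-th Hermite space of $z$, is homogeneous of degree $\ell$ in $B$, and has norm at most $\|B\|_{\rm op}^\ell\|f_\ell\|$.

By (H3), $\sigma_\Sigma(f)^2=\sum_{\ell\ge1}\sigma_\Sigma(f_\ell)^2$. For $\Sigma_t=(1-t)\Sigma+tI$ with $0\le t\le1$, it also gives

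$$\sigma_{\Sigma_t}(f)^2=\sum_{\ell\ge1}\Big[(1-t)^\ell\sigma_\Sigma(f_\ell)^2+\big(1-(1-t)^\ell\big)\|f_\ell\|^2\Big]\le\sigma_\Sigma(f)^2+t\|\nabla f\|^2. \tag{5}$$

## A. Proof of Theorem 1

Let $h_\ell$ be the univariate Hermite polynomial of degree $\ell$ and norm one. Jointly Gaussian standard variables with correlation $\rho$ satisfy $\mathbb Eh_\ell(y)h_\ell(y')=\rho^\ell$. Write $x(l)$ for the $l$-th coordinate of $x$, and define

$$f(x)=h_4(x(1))-\frac1{m-1}\sum_{l=2}^mh_4(x(l))+\frac1{\sqrt{d-m}}\sum_{l>m}\Big(h_3(x(l))+\sqrt\lambda\,h_2(x(l))\Big).$$

By (H1), $\|\nabla f\|^2\le8+3+2<16$.

**The benchmark.** On the first $m$ coordinates, use the $m$ cyclic shifts of one Gaussian vector. This cancels $f_4$. On the remaining coordinates, use $m/2$ independent pairs $(y,-y)$. This cancels $f_3$ and doubles the variance of $f_2$. Hence $\sigma_m^*(f)^2\le2\lambda$.

For the lower bound, $\sigma_q^2$ is a weighted average over the micro-batches. It suffices to treat a single factor antithetic of size $k\le m$, with covariance $\Sigma$.

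**Degree four.** Each row and column of a block $\Sigma_{ij}$ has length at most one. Discarding nonnegative terms gives

$$\mathbb Ef_4(x_i)f_4(x_j)\ge-\frac1{m-1}\sum_{l=2}^m\big[(\Sigma_{ij})_{1l}^4+(\Sigma_{ij})_{l1}^4\big]\ge-\frac2{m-1}.$$

Therefore $\sigma_\Sigma(f_4)^2\ge1-2(k-1)/(m-1)\ge1-2k/m$.

**Degrees two and three.** Collect the rows with index $l>m$ from $B_1,\dots,B_k$. There are $N=k(d-m)\ge kd/2$ of them. Let $\Gamma$ be their Gram matrix and put $s=\operatorname{tr}\Gamma/N\in[0,1]$.

The $k$ diagonal blocks of $\Gamma$ lie between $0$ and $I$. Within these blocks, the sums of $\Gamma_{ab}^2$ and of $|\Gamma_{ab}|^3$ are thus at most $sN$. Over all entries, the Schur product theorem and $\operatorname{rank}\Gamma\le rd$ give

$$\sum_{a,b}\Gamma_{ab}^3\ge0,\qquad\sum_{a,b}\Gamma_{ab}^2\ge\frac{(sN)^2}{rd}.$$

The covariance of the $N$ corresponding sample coordinates is $\Gamma$ with its diagonal blocks replaced by identities. Consequently

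$$\sigma_\Sigma(f_3)^2+\sigma_\Sigma(f_2)^2\ge(1-s)+\lambda\Big(1-s+\frac{ks^2}{2r}\Big)\ge1-s+\frac{\lambda ks^2}{2r}\ge1-\frac r{2\lambda k}.$$

Finally, $(1-y)_++(1-y')_+\ge1-yy'$ for all $y,y'\ge0$. Apply this with $y=2k/m$ and $y'=r/(2\lambda k)$. □

## B. Proof of Theorem 2

Fix a Gaussian antithetic $\Sigma$. Let $\Xi\in\mathbb R^{md\times n}$ have independent $\mathcal N(0,\Sigma)$ columns, and let $\Xi_1,\dots,\Xi_m$ be its $d\times n$ blocks. Set

$$B_i=\rho\,\Xi_i/\sqrt n,\qquad\rho=e^{-2t}. \tag{6}$$

### B.1. An Exact Identity

Put $e_u(x)=\exp(u\cdot x-|u|^2/2)$, so that $\partial_u^\alpha e_u(x)|_{u=0}=\mathrm{He}_\alpha(x)$. For each polynomial $g$ there is a unique linear combination $\Lambda_g$ of derivatives at $u=0$ with $\Lambda_g[e_u(x)]=g(x)$. If $g\in\mathcal H_\ell$, it uses only derivatives of order $\ell$. Since $\Delta e_u=|u|^2e_u$, uniqueness gives

$$\Lambda_g\big[|u|^2F(u)\big]=\Lambda_{\Delta g}[F(u)]. \tag{7}$$

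For $a\in\mathbb R^n$ and $R\sim\chi_n$, define

$$\varphi_\omega(a)=\mathbb E_R\,e_a(R\omega)=C_n\int_0^\infty y^{n-1}e^{-|y\omega-a|^2/2}\,dy .$$

This is the density at $\omega$ of the direction of an $\mathcal N(a,I_n)$ vector, relative to the uniform law. It and all its derivatives in $a$ grow at most polynomially, uniformly in $\omega$. This justifies the differentiations under expectations below.

Under (3), $\mathbb E[e_u(x_i)\mid\omega]=\varphi_\omega(B_i^\top u)$, and hence

$$\mathbb E[g(x_i)\mid\omega]=\Lambda_g[\varphi_\omega(B_i^\top u)]. \tag{8}$$

For centered $g$, let

$$T_B(g)^2=\frac1m\,\mathbb E_\omega\Big|\sum_i\mathbb E[g(x_i)\mid\omega]\Big|^2 .$$

When $g$ is a polynomial, the right side of (8) extends this definition to matrices $B_i$ of any norm.

**Lemma 1.** *There are numbers $0\le\beta_\ell\le e^{\ell^2/(2n)}$ such that every centered polynomial $g$ satisfies $\mathbb E_\Xi T_B(g)^2=\sigma_\Sigma(\tilde g)^2$, where*

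$$\tilde g=\sum_{\ell\ge1}\sum_{s\ge0}\sqrt{\beta_\ell}\;\rho^{\ell+2s}\binom{-\ell/2}{s}n^{-s}\Delta^sg_{\ell+2s}. \tag{9}$$

*Proof.* Both sides add over the coordinates of $g$, so assume that $g$ is scalar. Rescaling a vector does not change its direction. For $\zeta\sim\gamma_n$ and $v\ge0$, the description of $\varphi_\omega$ as a density therefore gives

$$\mathbb E\,\varphi_\omega(a+\sqrt v\,\zeta)=\varphi_\omega\big(a/\sqrt{1+v}\big).$$

Differentiating at $a=0$ yields

$$\mathbb E\,\partial^\alpha\varphi_\omega(\sqrt v\,\zeta)=(1+v)^{-|\alpha|/2}\,\partial^\alpha\varphi_\omega(0). \tag{10}$$

The vectors $a=B_i^\top u$ and $a'=B_j^\top u'$ are centered and jointly Gaussian. Their covariances are $\rho^2|u|^2I_n/n$ and $\rho^2|u'|^2I_n/n$. Their cross-covariance is $\kappa I_n$, where $\kappa=\rho^2u^\top\Sigma_{ij}u'/n$. Mehler's formula and Gaussian integration by parts give

$$\mathbb E_\Xi\,\varphi_\omega(a)\varphi_\omega(a')=\sum_\alpha\frac{\kappa^{|\alpha|}}{\alpha!}\,\mathbb E\,\partial^\alpha\varphi_\omega(a)\;\mathbb E\,\partial^\alpha\varphi_\omega(a').$$

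Insert (10) and average over $\omega$. This gives

$$\mathbb E_{\Xi,\omega}\,\varphi_\omega(B_i^\top u)\varphi_\omega(B_j^\top u')=\sum_{\ell\ge0}\frac{\beta_\ell\rho^{2\ell}}{\ell!}\,\frac{(u^\top\Sigma_{ij}u')^\ell}{(1+\rho^2|u|^2/n)^{\ell/2}(1+\rho^2|u'|^2/n)^{\ell/2}}, \tag{11}$$

where

$$\beta_\ell=\frac{\ell!}{n^\ell}\sum_{|\alpha|=\ell}\frac{\mathbb E_\omega(\partial^\alpha\varphi_\omega(0))^2}{\alpha!}.$$

Since $\partial^\alpha\varphi_\omega(0)=\mathbb E[\mathrm{He}_\alpha(R\omega)\mid\omega]$, each summand is at most one. Hence

$$\beta_\ell\le\frac{\ell!}{n^\ell}\binom{n+\ell-1}{\ell}\le e^{\ell^2/(2n)}.$$

The first bound also shows that the series (11) converges uniformly on a complex neighborhood of $u=u'=0$. It can thus be differentiated term by term there.

Apply $\Lambda_g$ to (11) in each of $u$ and $u'$. If $F$ is a homogeneous polynomial of degree $\ell$, then (7) gives

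$$\Lambda_g\big[(1+\rho^2|u|^2/n)^{-\ell/2}F(u)\big]=\Lambda_{G_\ell}[F],\qquad G_\ell=\sum_{s\ge0}\binom{-\ell/2}{s}\Big(\frac{\rho^2}n\Big)^s\Delta^sg_{\ell+2s}\in\mathcal H_\ell .$$

In particular $G_0=g_0=0$.

Let $(y_1,\dots,y_m)\sim\mathcal N(0,\Sigma)$. Then $\mathbb E\,e_u(y_i)e_{u'}(y_j)=\exp(u^\top\Sigma_{ij}u')$. Applying $\Lambda_{G_\ell}$ in both variables to $(u^\top\Sigma_{ij}u')^\ell/\ell!$ therefore produces $\mathbb E\,G_\ell(y_i)G_\ell(y_j)$. Summing over $i$ and $j$, we obtain

$$\mathbb E_\Xi T_B(g)^2=\sum_{\ell\ge1}\beta_\ell\rho^{2\ell}\sigma_\Sigma(G_\ell)^2=\sigma_\Sigma(\tilde g)^2.\qquad\square$$

### B.2. The Variance of the Random Sampler

**Lemma 2.** *Assume $0<t\le1/10$, condition (4), and $\|\nabla f\|\le1$. With probability at least $t$, the matrices (6) have norm less than one and*

$$\sigma_{q_B}(f)\le(1+2t)\,\sigma_\Sigma(f)+5\sqrt t .$$

*Proof.* We may assume $\mathbb Ef=0$. Each $\Xi_i$ has independent standard normal entries. Its singular values lie within $\sqrt d+y$ of $\sqrt n$, except with probability at most $2e^{-y^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

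Let $\mathcal E$ be the event that all singular values of all the $\Xi_i/\sqrt n$ lie in $[1-t,1+t]$. By (4), $\sqrt d\le t\sqrt n/4$. Taking $y=3t\sqrt n/4$ gives

$$\Pr(\mathcal E^c)\le2me^{-9t^2n/32}\le2me^{-4\sqrt m}\,t\le t .$$

On $\mathcal E$ we have $\|B_i\|_{\rm op}\le e^{-t}$ and $I_d-B_iB_i^\top\preceq6tI_d$. The samples are independent given $\omega$, so

$$\sigma_{q_B}(f)^2=\frac1m\sum_i\mathbb E\operatorname{Var}(f(x_i)\mid\omega)+T_B(f)^2. \tag{12}$$

**Conditional variance.** We claim that on $\mathcal E$ each conditional variance in (12) has mean at most $7t$. By Hermite truncation it suffices to prove this for polynomial $f$. Put $z=R_i\omega$ and $G(z)=\mathbb E[f(x_i)\mid z]$. The Poincaré inequality in $\xi_i$ gives $\mathbb E\operatorname{Var}(f(x_i)\mid z)\le6t$.

The radius $R_i$ is a 1-Lipschitz function of a Gaussian vector, so it also satisfies the Poincaré inequality with constant one. Therefore

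$$\mathbb E\operatorname{Var}(G(z)\mid\omega)\le\mathbb E\frac{|z\cdot\nabla G(z)|^2}{|z|^2}\le\frac{\|z\cdot\nabla G\|^2}{n-d-2}.$$

For the second inequality, the numerator depends only on the projection of $z$ onto the row space of $B_i$, while $|z|^2$ is at least an independent $\chi^2_{n-d}$ variable. By (H1)–(H3),

$$\|z\cdot\nabla G\|^2\le4d\sum_\ell\ell^2e^{-2t\ell}\|f_\ell\|^2\le\frac{2d}{et}.$$

Since $n-d-2\ge n/2\ge8d/t^2$, this contribution is at most $t$. The law of total variance proves the claim.

**High degrees.** Let $p=tn/(2\sqrt d)$, so that $tp\ge8\sqrt m$, and put $g=\sum_{\ell\le p}f_\ell$. On $\mathcal E$, conditional Jensen, (H3) and (H1) give

$$T_B(f-g)\le\sqrt m\,e^{-tp}\|f-g\|\le\sqrt m\,e^{-8\sqrt m}p^{-1/2}\le\sqrt t .$$

**Low degrees.** Write $\tilde g=\sum_s\tilde g^{(s)}$ according to the index $s$ in (9), and put $k=\ell+2s\le p$. Since $p\le4tn$, we have $\sqrt{\beta_\ell}\,\rho^k\le e^{-tk}$. In particular $\sigma_\Sigma(\tilde g^{(0)})\le\sigma_\Sigma(f)$.

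Now let $s\ge1$ and $y=k^2\sqrt d/(2n)$, so that $y\le tk/4$. Use (H2) and $\big|\binom{-\ell/2}s\big|\le(k/2)^s/s!$. The norm of the $(\ell,s)$ term of (9) is at most $\|f_k\|$ times

$$e^{-tk}\frac{y^s}{s!}\le2^{1-s}ye^{2y-tk}\le2^{1-s}\frac{\sqrt d}{2n}\,k^2e^{-tk/2}\le2^{1-s}\frac{\sqrt d}{n\,t^{3/2}}\sqrt k .$$

For fixed $s$ these terms are orthogonal. Thus (1), (H1) and (4) give

$$\sum_{s\ge1}\sigma_\Sigma(\tilde g^{(s)})\le\frac{2\sqrt{md}}{n\,t^{3/2}}\le\sqrt t .$$

By Lemma 1, $\mathbb E_\Xi T_B(g)^2\le(\sigma_\Sigma(f)+\sqrt t)^2$.

**Combining the bounds.** Markov's inequality shows that, with probability at least $2t$,

$$T_B(g)\le\frac{\sigma_\Sigma(f)+\sqrt t}{\sqrt{1-2t}}\le(1+2t)\big(\sigma_\Sigma(f)+\sqrt t\big).$$

This event and $\mathcal E$ hold together with probability at least $t$. In that case (12) gives

$$\sigma_{q_B}(f)\le\sqrt{7t}+\sqrt t+(1+2t)\big(\sigma_\Sigma(f)+\sqrt t\big)\le(1+2t)\sigma_\Sigma(f)+5\sqrt t.\qquad\square$$

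To prove Theorem 2, we may assume that $f$ is nonconstant and normalize $\|\nabla f\|=1$. Since $\sigma_I(f)\le1$, we can choose $\Sigma$ with $\sigma_\Sigma(f)\le\min\{1,\sigma_m^*(f)+0.1\sqrt t\}$. Apply Lemma 2 and use $2t\le0.7\sqrt t$. □

## C. Proof of Theorem 3

Set

$$\lambda=\delta/3,\quad k=\lceil2/\lambda\rceil,\quad L=4k,\quad H=(L+1)^3,\quad\eta=\frac\lambda{2LH},\quad c(\delta)=\frac{\eta^4}{100}.$$

Throughout this section $d\to\infty$ with $\delta,m,M$ fixed. All $o(1)$ terms are uniform over samplers of order at most $M$.

### C.1. Tools

Let $\mathbb F_m$ be the free group on $g_1,\dots,g_m$. For a finite real combination $b=\sum_wb_ww$ of reduced words, put $b^*=\sum_wb_ww^{-1}$. Let $\|b\|_1$ and $\|b\|_2$ be the norms of its coefficient vector, and let $\|b\|_{\rm op}$ be the norm of left multiplication by $b$ on $\ell^2(\mathbb F_m)$.

Let $O=(O_1,\dots,O_m)$ be Haar distributed on $SO(d)^m$. Write $w(O)$ for the matrix obtained by substituting $O_i$ for $g_i$ in $w$. We use three published results.

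**(F1)** If $b$ is supported on words of length $j$, then $\|b\|_{\rm op}\le(j+1)\|b\|_2$ (Haagerup, 1979). By Cauchy–Schwarz, $\|b\|_{\rm op}\le(L+1)^{3/2}\|b\|_2$ when all its words have length at most $L$.

**(F2)** For each reduced word $w\ne1$, we have $\operatorname{tr}w(O)/d\to0$ in probability. This is asymptotic freeness of Haar orthogonal matrices (Collins & Śniady, 2006). It passes from $O(d)^m$ to $SO(d)^m$ by conditioning on an event of probability $2^{-m}$.

**(F3)** If $F$ is 1-Lipschitz on $SO(d)^m$ for the metric $(\sum_i\|O_i-O_i'\|_F^2)^{1/2}$, then $\Pr(F\ge\mathbb EF+y)\le e^{-(d-2)y^2/24}$ for $y\ge0$ (Meckes, 2019, Theorem 5.17).

For $\ell\in\{4,6\}$, let $D_\ell=\dim\mathcal H_\ell$, and let $\tau$ be the trace on $\mathcal H_\ell$ divided by $D_\ell$. Rotations act orthogonally on $\mathcal H_\ell$ by $\pi_\ell(U)f=f\circ U^\top$. We write $\pi_\ell(b)=\sum_wb_w\pi_\ell(w(O))$.

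A sampler $q$ of order $m'\le M$ determines a symmetric operator $K_\ell$ on $\mathcal H_\ell$ through $\langle f,K_\ell f\rangle=\sigma_q(f)^2$. By (1), $0\preceq K_\ell\preceq MI$. For even $\ell$, it also determines the nonnegative function

$$\Psi_\ell(U)=\frac1{m'}\sum_{i,j=1}^{m'}\mathbb E_q\Big(\frac{\langle x_i,Ux_j\rangle}d\Big)^\ell .$$

**Lemma 3.** *Uniformly over rotations $U$, we have $\tau(K_\ell\pi_\ell(U))=\Psi_\ell(U)+o(1)$. In particular $\tau(K_\ell)\ge1-o(1)$.*

*Proof.* Let $W(x)$ be the entrywise projection of the tensor $x^{\otimes\ell}$ onto $\mathcal H_\ell$. Each $\mathrm{He}_\alpha(x)$ with $|\alpha|=\ell$ occurs $\ell!/\alpha!$ times among its entries. Computing the trace in the Hermite basis gives

$$\tau(K_\ell\pi_\ell(U))=\frac1{m'\,\ell!\,D_\ell}\sum_{i,j}\mathbb E_q\langle W(x_i),W(Ux_j)\rangle .$$

Both $\mathbb E|W(x)|^2=\ell!D_\ell$ and $\mathbb E|x|^{2\ell}$ equal $d^\ell(1+O(1/d))$. By orthogonality, $\mathbb E|x^{\otimes\ell}-W(x)|^2=O(d^{\ell-1})$. Cauchy–Schwarz now allows us to replace $W(x)$ by $x^{\otimes\ell}$ with total error $O(d^{-1/2})$, whatever the coupling. The terms $i=j$ and Jensen's inequality give $\Psi_\ell(I)\ge1$. □

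**Lemma 4.** *Fix $b$, and let $b_1$ be its coefficient at the identity. With probability $1-o(1)$ over $O$, we have $\tau(\pi_\ell(b))=b_1+o(1)$ and*

$$|\tau(K\pi_\ell(b))|\le\|b\|_{\rm op}\,\tau(K)+o(1)\qquad\text{for all }0\preceq K\preceq MI .$$

*Proof.* The variable $\langle x,Ux\rangle/d$ has mean $\operatorname{tr}U/d$, variance at most $2/d$, and bounded moments. Lemma 3 for the sampler of order one therefore gives $\tau(\pi_\ell(U))=(\operatorname{tr}U/d)^\ell+o(1)$. The first claim follows from (F2).

Let $\bar b=(b+b^*)/2$ and $A=\pi_\ell(\bar b)$. The eigenvalues of $A$ lie in $[-\|b\|_1,\|b\|_1]$. By the first claim, applied to the powers of $\bar b$, their empirical moments converge in probability to those of a spectral measure of $\bar b$. This measure is supported in $[-\|b\|_{\rm op},\|b\|_{\rm op}]$. Polynomial approximation then gives $\tau((|A|-\|b\|_{\rm op})_+)\to0$ in probability. Finally,

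$$|\tau(K\pi_\ell(b))|=|\tau(KA)|\le\tau(K|A|)\le\|b\|_{\rm op}\tau(K)+M\,\tau\big((|A|-\|b\|_{\rm op})_+\big).\qquad\square$$

### C.2. A Small Family Misses Most of the Rotations

**Lemma 5.** *With probability $1-o(1)$ over $O$, every $q\in\mathcal Q$ has a set $J\subseteq\{1,\dots,m\}$ with $|J|\le\eta^2m$ such that*

$$\Psi_6(w(O))\le4L^2\eta^2\,\Psi_4(w(O))+o(1)$$

*for every reduced word $w\ne1$ of length at most $L$ that uses no generator indexed by $J$.*

*Proof.* For $w\ne1$, the law of $U=w(O)$ is invariant under conjugation. Let $v,v'$ be orthonormal. Averaging over their orientation gives

$$\mathbb E\langle v,Uv\rangle^2\le\mathbb E(\operatorname{tr}U/d)^2+\frac2d,\qquad\mathbb E\langle v',Uv\rangle^2\le\frac1{d-1}.$$

By (F2), it follows that $\mathbb E\langle x,Uy\rangle^2\le o(1)|x|^2|y|^2$ uniformly in $x$ and $y$. Hence, for fixed $q$, the sum of $\Psi_2(w(O))$ over all nontrivial words of length at most $L$ has mean $o(1)$. Let $\mathcal A_q\subseteq SO(d)^m$ be the closed set on which this sum is at most twice its mean. It has measure at least $1/2$.

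Applying (F3) to $-\operatorname{dist}(\cdot,\mathcal A_q)$ shows that $\mathbb E\operatorname{dist}(O,\mathcal A_q)=O(d^{-1/2})$. Applying it to the distance itself gives, for large $d$,

$$\Pr\big(\operatorname{dist}(O,\mathcal A_q)>\eta^2\sqrt{md}\big)\le e^{-\eta^4md^2/50}.$$

Take a union bound over $\mathcal Q$. With probability $1-o(1)$, each $q$ has some $O'\in\mathcal A_q$ with $\sum_i\|O_i-O_i'\|_F^2\le\eta^4md$. Define

$$J=\{i:\|O_i-O_i'\|_F>\eta\sqrt d\}.$$

Then $|J|\le\eta^2m$.

Fix such $O$, $q$ and $O'$, and a word $w$ as in the statement. Put $U=w(O)$ and $U'=w(O')$. Telescoping gives $\|U-U'\|_F\le L\eta\sqrt d$. Under $q$, the variable $Z=\langle x_i,Ux_j\rangle/d$ satisfies

$$|Z|\le\frac{|\langle x_i,U'x_j\rangle|}d+\frac{|x_i|}{\sqrt d}\cdot\frac{|(U-U')x_j|}{\sqrt d}.$$

The first term has second moment $o(1)$ because $O'\in\mathcal A_q$. The two factors of the second term are controlled by the marginals alone. Indeed, $|x_i|^2/d$ has mean one and variance $2/d$, while $|(U-U')x_j|^2/d$ has mean at most $L^2\eta^2$ and variance at most $32/d$.

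Thus $\Pr_q(|Z|>2L\eta)=o(1)$. Since $\mathbb E_qZ^{12}=O(1)$, Cauchy–Schwarz gives $\mathbb E_qZ^6\le4L^2\eta^2\,\mathbb E_qZ^4+o(1)$. Sum over $i$ and $j$. □

### C.3. The Hard Integrand

**An approximate null vector.** Let $s=g_1+\dots+g_m$. We use the standard radial construction of approximate eigenvectors on a regular tree, whose spectrum was computed by Kesten (1959).

For $j\ge1$, let $S_j$ be the set of reduced words of length $j$ of the alternating form $\cdots g_{i_3}g_{i_2}^{-1}g_{i_1}$. Then $|S_j|=m(m-1)^{j-1}$, and the elements $v_j=|S_j|^{-1/2}\sum_{w\in S_j}w$ are orthonormal. Left multiplication of the sum of $S_{2j}$ by $s$ produces each word of $S_{2j+1}$ once and each word of $S_{2j-1}$ exactly $m-1$ times. Hence

$$s\,v_{2j}=\sqrt{m-1}\,(v_{2j-1}+v_{2j+1}).$$

Define $a=k^{-1/2}\sum_{j=1}^k(-1)^jv_{2j}$. The sum for $sa$ telescopes, so

$$\|a\|_2=1,\qquad\frac{\|sa\|_2^2}m=\frac{2(m-1)}{km}\le\lambda. \tag{13}$$

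**Norm bounds.** Let $b=aa^*$. It is supported on words of length at most $L$, and $b_1=1$. By (F1), $\|b\|_2\le\|a\|_{\rm op}\|a^*\|_2\le(L+1)^{3/2}$. A second use of (F1) shows that $b^+=\sum_w|b_w|w$ satisfies

$$\|b^+\|_{\rm op}\le H. \tag{14}$$

Let $b^J$ be the part of $b$ supported on words that use a generator indexed by $J$. The element $b$ is invariant under permutations of the generators, and each of its words uses at most $L$ of them. The words using any given generator therefore carry at most a fraction $L/m$ of $\|b\|_2^2$. When $|J|\le\eta^2m$, (F1) gives

$$\|b^J\|_{\rm op}\le\sqrt L\,\eta H\le\lambda. \tag{15}$$

Fix $O$ for which Lemma 5 holds, and for which Lemma 4 holds for $\ell=4,6$ and the finitely many elements $b$, $b^+$, $b^J$, $s^*s$ and $(sa)^*(sa)$. Such an $O$ exists for large $d$. Let $\zeta_4$ and $\zeta_6$ be independent standard Gaussian vectors in $\mathcal H_4$ and $\mathcal H_6$, and put

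$$f=\sqrt{\lambda/D_4}\;\zeta_4+D_6^{-1/2}\,\pi_6(a)\zeta_6 .$$

The cross terms between its two parts vanish after averaging over $\zeta$. In particular $\mathbb E_\zeta\|f\|^2=1+\lambda+o(1)$.

**The hidden sampler succeeds.** Let $q_O$ be the Gaussian antithetic $x_i=O_i^\top z$. For $g\in\mathcal H_\ell$ we have $\sum_ig(x_i)=(\pi_\ell(s)g)(z)$. Lemma 4 and (13) give

$$\mathbb E_\zeta\,\sigma_{q_O}(f)^2=\frac{\lambda\|s\|_2^2+\|sa\|_2^2}m+o(1)\le2\lambda+o(1). \tag{16}$$

**Every member of $\mathcal Q$ fails.** For $q\in\mathcal Q$,

$$\mathbb E_\zeta\,\sigma_q(f)^2=\lambda\,\tau(K_4)+\tau(K_6\pi_6(b)).$$

Take $J$ from Lemma 5 and write $b=1+b^J+b'$. By Lemma 4 and (15),

$$|\tau(K_6\pi_6(b^J))|\le\lambda\,\tau(K_6)+o(1).$$

Lemma 5 applies to every word of $b'$. Using also Lemmas 3 and 4, the bound (14), and $\Psi_4,\Psi_6\ge0$, we obtain

$$\begin{aligned}|\tau(K_6\pi_6(b'))|&\le\sum_w|b'_w|\,\Psi_6(w(O))+o(1)\\&\le4L^2\eta^2\sum_w|b_w|\,\Psi_4(w(O))+o(1)\\&=4L^2\eta^2\,\tau(K_4\pi_4(b^+))+o(1)\\&\le4L^2\eta^2H\,\tau(K_4)+o(1)\;\le\;\lambda\,\tau(K_4)+o(1).\end{aligned}$$

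The fourth-degree part of $f$ offsets this last term. Hence

$$\mathbb E_\zeta\,\sigma_q(f)^2\ge(1-\lambda)\,\tau(K_6)-o(1)\ge1-\lambda-o(1). \tag{17}$$

**Choosing one polynomial.** Consider $\|f\|$, $\sigma_{q_O}(f)$ and each $\sigma_q(f)$ as functions of $\zeta=(\zeta_4,\zeta_6)$. They are $O(d^{-2})$-Lipschitz, by (1) and the bounds $\|\pi_6(a)\|_{\rm op}\le\|a\|_1$ and $D_6\ge D_4\ge d^4/24$. By Gaussian concentration, each is within $d^{-1/2}$ of its root mean square, except with probability $e^{-\Omega(d^3)}$. There are only $e^{O(d^2)}$ such functions, so with positive probability all these estimates hold together.

Choose such a $\zeta$ and divide $f$ by $\|f\|$. By (16) and (17), the normalized polynomial satisfies

$$\sigma_{q_O}(f)^2\le\frac{2\lambda}{1+\lambda}+o(1),\qquad\min_{q\in\mathcal Q}\sigma_q(f)^2\ge\frac{1-\lambda}{1+\lambda}-o(1).$$

Since $\delta=3\lambda$, the theorem follows for large $d$. □

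## D. Proof of Theorem 4

**Lower bound.** Apply Theorem 3 with $\delta=1/100$ and $M=m$. The polynomial it provides has $\|\nabla f\|\le\sqrt6$ by (H1). Since $\sqrt{0.99}>0.1+\sqrt6/3$, no family of at most $\exp(c(1/100)\,md^2)$ samplers is $1/3$-competitive.

**Upper bound.** We use random coding (Shannon, 1959). Let $t=\varepsilon^2/200$, and let $n$ be the least integer satisfying (4). Write $P_\Sigma$ for the law of $\Xi$ in Appendix B.

Suppose $\|\nabla f\|\le1$. Let $\mathcal G_f$ be the set of $\Xi$ for which the matrices (6) have norm less than one and

$$\sigma_{q_B}(f)\le\sigma_m^*(f)+\varepsilon/2 .$$

By (5), there is a Gaussian antithetic $\Sigma\succeq tI$ with $\sigma_\Sigma(f)\le\sigma_m^*(f)+1.1\sqrt t$. Replacing it by $I$ if necessary, we may also assume $\sigma_\Sigma(f)\le1$. Since $7\sqrt t\le\varepsilon/2$, Lemma 2 gives $P_\Sigma(\mathcal G_f)\ge t$.

We now pass to the law $P_I$, which does not depend on $f$. Because $\operatorname{tr}\Sigma=md$,

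$$\mathrm{KL}(P_\Sigma\,\|\,P_I)=-\frac n2\log\det\Sigma\le\frac{nmd}2\log(1/t).$$

By data processing, this divergence is at least $t\log(1/P_I(\mathcal G_f))-\log2$. Hence

$$P_I(\mathcal G_f)\ge p_0:=\exp\big(-t^{-1}nmd\log(1/t)\big). \tag{18}$$

It remains to reduce to finitely many integrands. Put $\nu=\varepsilon/(8\sqrt m)$, $p=\lceil\nu^{-2}\rceil$ and $D=(d+1)^p$. We may center $f$. By (H1), truncating its Hermite expansion at degree $p$ changes it by at most $\nu$ in $L^2$. The values of the truncation span at most $D$ dimensions, so an isometry lets us take them in $\mathbb R^D$.

The centered $\mathbb R^D$-valued polynomials of degree at most $p$ with $\|\nabla f\|\le1$ lie in a unit ball of dimension at most $D^2$. This set therefore contains a $\nu$-net $\mathcal F$ of size at most $(3/\nu)^{D^2}$. By (1), replacing $f$ by a net point nearest to its truncation changes $\sigma_m^*$ and every $\sigma_q$ by at most $\varepsilon/4$.

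Draw $\lceil(1+\log|\mathcal F|)/p_0\rceil$ independent matrices from $P_I$. By (18) and a union bound, with positive probability they meet $\mathcal G_f$ for every $f\in\mathcal F$. Discard those for which some $B_i$ has norm at least one. The remaining samplers $q_B$ form an $\varepsilon$-competitive family, and the logarithm of its size is

$$O_\varepsilon\big(nmd+m\log(d+1)\big)=O_\varepsilon\big(md^2+(md)^{3/2}\big).$$

Taking $d_0(m)\ge m$ ensures that $(md)^{3/2}\le md^2$, which gives the two-sided bound. □
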